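\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\theta^*}
\newcommand{\SX}{\widehat{\Sigma}_X}
\newcommand{\SZ}{\widehat{\Sigma}_Z}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Bags as Samples: A Short Proof that Curated Bags Beat Random Bags}
\author{Claude}
\date{Autonomous unpublished manuscript}
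\maketitle

\begin{abstract}
This note gives a short proof of the separation, due to Javanmard, Fahrbach and Mirrokni,
between curated and random bags in linear regression from aggregate responses.
When bags are chosen independently of the data, their normalized feature sums form a second
i.i.d.\ sample with the same covariance. The mean of the estimator is determined by the ratio
of the two sample covariances, so its bias follows from applying one textbook estimate twice.
We obtain both risk bounds for every bag size, with explicit constants.
The argument also lowers the sample size needed for the lower bound from
$\Omega(d^2\log d)$ to $\Omega(d)$, and closes a gap in the original treatment of the variance.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \emph{learning from aggregate responses}, training examples are grouped into \emph{bags}.
The learner sees every feature vector, but only the average response of each bag.
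Averaging hides individual responses, and its price in accuracy depends on which examples are
grouped together.

\citet{priorboost} quantify this dependence for linear regression. They bound the estimation
error by a one-dimensional $k$-means objective, and then prove a separation. Bags that minimize
this objective give a vanishing error, while bags of size $k$ chosen independently of the data
leave an error of about $(1-1/k)^2\norm{\tth}^2$, where $\tth$ is the true model. This
separation, stated as the first two theorems in their Section~4, is the main guarantee behind
their \texttt{PriorBoost} algorithm. Most of its proof is spent on the lower bound, and that is
the part we simplify.

\subsection{Problem statement}

Let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $y=X\tth+\varepsilon$.
Bags $B_1,\dots,B_m$ partition $[n]$ and have at least $k$ elements each, where $1\le k\le n$.
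The noise $\varepsilon$ has mean zero and covariance $\sigma^2I$, and is independent of the pair
consisting of $X$ and the partition. Let $S\in\R^{m\times n}$ be the matrix whose $\ell$-th row
is the indicator of $B_\ell$ divided by $\sqrt{|B_\ell|}$. Then $SS^\sT=I$, and $S^\sT S$
replaces each entry of a vector by its bag average. The \emph{event-level estimator} and its
risk are
\[
  \hth:=\argmin_{\theta}\norm{S^\sT Sy-X\theta}^2,
  \qquad
  R:=\E\big[\norm{\hth-\tth}^2 \,\big|\, X,S\big],
\]
where $\norm{\cdot}$ is the Euclidean norm. The task is to bound $R$ from above for curated bags
and from below for data-independent bags.

\subsection{Overview of the approach and contributions}

Let $Z:=SX$, whose rows are the normalized bag sums
$z_\ell=|B_\ell|^{-1/2}\sum_{i\in B_\ell}x_i$, and put
\[
  \SX:=\frac1n X^\sT X,\qquad \SZ:=\frac1m Z^\sT Z .
\]
When all bags have size $k$, the bias--variance decomposition (Lemma~\ref{lem:risk}) becomes
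\begin{equation}\label{eq:key}
  R=\Big\lVert \tth-\frac1k\,\SX^{-1}\SZ\,\tth\Big\rVert^2
    +\frac{\sigma^2}{kn}\tr\big(\SX^{-2}\SZ\big).
\end{equation}
If the bags are independent of the data, the $z_\ell$ are i.i.d.\ and subgaussian, with the same
covariance $\Sigma$ as the $x_i$. So $\SX$ and $\SZ$ \emph{estimate the same matrix}, and the
lower bound can be read off from~\eqref{eq:key}. Compared with \citet[Appendix~C]{priorboost},
we gain the following.

\begin{itemize}
\item \textbf{The bias in two lines.}
The original proof writes the bias as the solution of an auxiliary least squares problem and
compares it with a population solution. It then applies the Hanson--Wright inequality to each of
the $d^2$ entries of $X^\sT(S^\sT S-I)X$, and converts the entrywise bound to an operator norm
bound. All of these steps disappear. We only use the sample covariance bound, which the original
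proof needs as well.

\item \textbf{Linear sample size.}
Since nothing is estimated entrywise, the error term in the bias improves from
$d\sqrt{(\log d)/n}$ to $\sqrt{d/n}$. Both halves of the separation now hold for $n=\Omega(d)$.

\item \textbf{The variance from one scalar.}
By~\eqref{eq:key}, it suffices to bound $\tr\SZ$ from below. For fixed $k$ in the original
regime, this takes no further work (Remark~\ref{rem:fixed}). A short induction covers all
$k\le n$. It replaces a bag-by-bag argument that relies on independent coordinates, which the
hypotheses do not provide (Remark~\ref{rem:gap}).
\end{itemize}

The upper bound already has a short proof, and we follow it, omitting the structure lemma for
optimal clusterings and the assumption that $k$ divides $n$. The only result we quote without
proof is the standard net of the sphere. We do not revisit generalized linear models or inexact
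priors.

\subsection{Other related work}

\citet{javanmard2024loss} compute the limiting bias and variance of $\hth$ for data-independent
bags when the features are isotropic Gaussian, $k$ is fixed, and $n/d$ converges. Their formulas
are exact in that setting, but do not cover general subgaussian features. \citet{agarwal2024}
study optimal bagging for other losses, and derive upper bounds from the spectrum of the
covariance matrix of the bag centroids. Viewing each bag as one independent example is customary
in learning from label proportions \citep[e.g.,][]{busa2023}, and \citet{brahmbhatt2023} apply
subgaussian covariance estimation to vectors drawn from bags. We know of no proof of the lower
bound considered here other than the original one.

Our bound on $\tr\SZ$ is a one-sided inequality of Hanson--Wright type; see \citet{chenyang}
for general vector-valued versions. Its proof integrates out one sample at a time and separates
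diagonal from cross terms by Cauchy--Schwarz, as \citet{ziemann2025} does for scalar quadratic
forms. The diagonal terms are handled by the usual second-moment bound for lower tails of
nonnegative variables \citep{maurer2003}.

\section{Warm-up: Fixed design}
\label{sec:fixed}

We begin with two facts that hold for every design matrix. Both are essentially due to
\citet{priorboost}, and Appendix~\ref{app:fixed} proves them.

\subsection{Decomposing the estimator error}

Write $\mu:=X\tth$, let $\bar\mu_\ell$ be the average of $\mu$ over $B_\ell$, and define
\[
  \cost(S):=\norm{(I-S^\sT S)\mu}^2=\sum_{\ell=1}^m\sum_{i\in B_\ell}(\mu_i-\bar\mu_\ell)^2 .
\]

\begin{lemma}\label{lem:risk}
If $X$ has rank $d$, then
\[
  R=\norm{\tth-(X^\sT X)^{-1}Z^\sT Z\,\tth}^2+\sigma^2\norm{(X^\sT X)^{-1}Z^\sT}_F^2
  \le\frac{\cost(S)+\sigma^2\min(m,d)}{\sigma_{\min}(X^\sT X)} .
\]
\end{lemma}

Substituting $X^\sT X=n\SX$ and $Z^\sT Z=m\SZ$ with $n=mk$ gives~\eqref{eq:key}.

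\subsection{Bounding the size-constrained $k$-means cost}

We call the bags \emph{curated} if they minimize $\cost(S)$ over all partitions of $[n]$ into
parts of size at least $k$. This is the size-constrained $k$-means problem of \citet{priorboost},
with the true model as the prior.

\begin{lemma}\label{lem:cost}
Curated bags satisfy $\cost(S)\le 8k\norm{\mu}_\infty^2$.
\end{lemma}

\section{Comparison of curated and random bags}
\label{sec:comparison}

We now let the design be random. The proofs for this section are in
Appendix~\ref{app:comparison}.

\begin{definition}
We call a random vector $x$ \emph{$\kappa$-subgaussian} when
$\E\exp((v^\sT x)^2/\kappa^2)\le2$ for every unit vector~$v$.
\end{definition}

\begin{assumption}\label{ass:SG}
The rows of $X$ are i.i.d., centered and $\kappa$-subgaussian, with covariance $\Sigma$.
\end{assumption}

\begin{assumption}\label{ass:n}
We have $d\ge2$, $\lambda:=\sigma_{\min}(\Sigma)>0$, and $n\ge(160\kappa^2/\lambda)^2\,d$.
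The last condition says that
\[
  \delta:=80\kappa^2\sqrt{d/n}\le\lambda/2 .
\]
\end{assumption}

The first half of the separation concerns curated bags.

\begin{thm}\label{thm:UB}
Under Assumptions~\ref{ass:SG} and~\ref{ass:n}, curated bags satisfy, with probability at least
$1-1/n-e^{-d}$,
\[
  R\le\frac{48\kappa^2k\log(n)\norm{\tth}^2+2\sigma^2d}{n\lambda}.
\]
\end{thm}

The second half covers every data-independent rule, including a uniformly random partition.
We write $u_+=\max(u,0)$.

\begin{thm}\label{thm:LB}
Under Assumptions~\ref{ass:SG} and~\ref{ass:n}, let the bags be independent of the data and all
of size $k$. Then, with probability at least $1-2e^{-d}-d^{-1/(40\kappa^4)}$,
\[
  R\ge\Big(1-\frac1k-\frac{4\delta}{\lambda}\Big)_+^2\norm{\tth}^2
   +\frac{\sigma^2}{kn}\cdot\frac{\tr\Sigma-\sqrt{d\log d}}{(\opnorm{\Sigma}+\delta)^2}.
\]
\end{thm}

\begin{remark}[Recovering the original statements]
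\citet{priorboost} let $n,d\to\infty$ with $\lambda$ bounded away from zero.
Theorem~\ref{thm:UB} gives their upper bound with $C=\max(48\kappa^2,2)$ and $c=1$, and
Assumption~\ref{ass:n} is their condition $n=\Omega(d)$ with the constant written out.
This constant has to depend on the lower bound for $\lambda$. Indeed, suppose $x_i$ is standard
Gaussian with probability $p$ and zero otherwise. Then $\kappa=O(1)$ and $\lambda=p$, and $X$
needs about $d/p$ rows to reach rank $d$.

Their lower bound assumes $n=\Omega(d^2\log d)$, which implies Assumption~\ref{ass:n} for large
$d$. It has $Cd\sqrt{\log d}/(\lambda\sqrt n)$ in place of $4\delta/\lambda$, has
$c_0\sqrt{d/n}$ in place of the other $\delta$, and allows failure probability
$2e^{-c_1d}+2d^{-c}$. Since $\sqrt d\le d\sqrt{\log d}$, it follows from Theorem~\ref{thm:LB}
with
\[
  C=320\kappa^2,\qquad c_0=80\kappa^2,\qquad c_1=1,\qquad c=1/(40\kappa^4).
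\]
The positive part is not printed there but must be understood, because $R=0$ when $k=1$ and
$\sigma=0$. It has no effect once $k\ge2$ and $n\ge(2C/\lambda)^2d^2\log d$.
\end{remark}

\begin{remark}[A gap in the original variance bound]\label{rem:gap}
The original proof treats the coordinates of $z_\ell$ as independent. It deduces that a given
bag satisfies $\norm{z_\ell}^2\ge\tr\Sigma-\sqrt{d\log d}$ with probability at least
$1-2d^{-c}$. This can fail under Assumption~\ref{ass:SG}. In the example above with $p=1/2$, we
have $\tr\Sigma=d/2$, yet $z_\ell=0$ with probability $2^{-k}$ in every dimension.
Lemma~\ref{lem:trace} shows that the estimate does hold for the \emph{average} over bags, which
is all that~\eqref{eq:key} requires.
\end{remark}

\section*{Conclusion}

Data-independent bags turn $n$ samples into $n/k$ samples with the same covariance, so the
event-level estimator shrinks the true model by the factor $1/k$. This observation reduces the
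bias bound to ordinary covariance estimation and the variance bound to the lower tail of a single
trace. The separation from curated bags then holds from a sample size linear in the dimension.

\appendix

\section{Missing analysis from Section~\ref{sec:fixed}}
\label{app:fixed}

\subsection{Proof of Lemma~\ref{lem:risk}}

The normal equations give $\hth=(X^\sT X)^{-1}Z^\sT(Z\tth+S\varepsilon)$, and $S\varepsilon$
has conditional mean zero and covariance $\sigma^2I$. This proves the identity.
Let $X^+:=(X^\sT X)^{-1}X^\sT$, so that $\opnorm{X^+}^2=1/\sigma_{\min}(X^\sT X)$.
The vector in the first term is $X^+(I-S^\sT S)\mu$. The matrix in the second is $X^+S^\sT$,
which has rank at most $\min(m,d)$ and operator norm at most $\opnorm{X^+}$.
The inequality follows. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

Sort the $\mu_i$ and cut the list into runs of length $k$, adding any remainder to the last run.
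This partition is feasible, and each run has fewer than $2k$ elements. The ranges $r_\ell$ of the
runs (largest minus smallest value) sum to at most $2\norm{\mu}_\infty$. So the cost is at most
$2k\sum_\ell r_\ell^2\le2k(\sum_\ell r_\ell)^2\le8k\norm{\mu}_\infty^2$. \qed

\section{Missing analysis from Section~\ref{sec:comparison}}
\label{app:comparison}

We use two textbook facts, whose proofs are recalled in Appendix~\ref{app:standard} to justify
the constants. First, a centered $\kappa$-subgaussian vector $x$ satisfies, for all $v\in\R^d$,
\begin{gather}
  \E(v^\sT x)^2\le\kappa^2\norm{v}^2,\qquad \E(v^\sT x)^4\le2\kappa^4\norm{v}^4,
  \label{eq:moments}\\
  \E\, e^{v^\sT x}\le e^{\kappa^2\norm{v}^2}. \label{eq:mgf}
\end{gather}
In particular $\lambda\le\kappa^2$, so Assumption~\ref{ass:n} implies $n\ge d$.
The second fact is the sample covariance bound \citep[cf.][Equation~(5.25)]{vershynin2012}.

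\begin{lemma}\label{lem:cov}
Let $w_1,\dots,w_N\in\R^d$ be i.i.d., satisfy~\eqref{eq:mgf}, and have
$\E\, w_iw_i^\sT=\Sigma$. With probability at least $1-e^{-d}$,
\[
  \Big\lVert\frac1N\sum_{i=1}^Nw_iw_i^\sT-\Sigma\Big\rVert_{\mathrm{op}}
  \le80\kappa^2\max\Big(\sqrt{\frac dN},\frac dN\Big).
\]
\end{lemma}

Applied to the $x_i$, it shows that with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:X}
  \opnorm{\SX-\Sigma}\le\delta,
  \qquad\text{and hence}\qquad \sigma_{\min}(\SX)\ge\lambda/2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:UB}}

By Markov's inequality, each $\mu_i^2=(x_i^\sT\tth)^2$ exceeds $3\kappa^2\norm{\tth}^2\log n$
with probability at most $2n^{-3}$. So with probability at least $1-1/n$ none does, and
Lemma~\ref{lem:cost} gives $\cost(S)\le24\kappa^2k\norm{\tth}^2\log n$.
Insert this and~\eqref{eq:X} into Lemma~\ref{lem:risk}. \qed

\subsection{Proof of Theorem~\ref{thm:LB}}

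Condition on the bags. The $z_\ell$ are then i.i.d.\ with covariance $\Sigma$. They
inherit~\eqref{eq:mgf}, because
$\E\, e^{v^\sT z_\ell}=(\E\, e^{v^\sT x_1/\sqrt k})^k\le e^{\kappa^2\norm{v}^2}$.
By Lemma~\ref{lem:cov} with $N=n/k$, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:Z}
  \frac1k\opnorm{\SZ-\Sigma}\le80\kappa^2\max\Big(\sqrt{\frac d{kn}},\frac dn\Big)\le\delta .
\end{equation}
Suppose that~\eqref{eq:X} and~\eqref{eq:Z} hold. The bias vector in~\eqref{eq:key} is
\[
  \tth-\frac1k\SX^{-1}\SZ\tth=\Big(1-\frac1k\Big)\tth-\SX^{-1}\,\frac{\SZ-\SX}{k}\,\tth ,
\]
and the last term has norm at most $(2/\lambda)(2\delta)\norm{\tth}$. In the variance term,
$\SX^{-2}\succeq(\opnorm{\Sigma}+\delta)^{-2}I$ and $\SZ\succeq0$. Therefore
\[
  R\ge\Big(1-\frac1k-\frac{4\delta}\lambda\Big)_+^2\norm{\tth}^2
   +\frac{\sigma^2}{kn}\cdot\frac{\tr\SZ}{(\opnorm{\Sigma}+\delta)^2}.
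\]
The next lemma with $t=\sqrt{d\log d}$, and a union bound over the three events, finish the
proof. \qed

\begin{lemma}\label{lem:trace}
Under Assumption~\ref{ass:SG}, let $n\ge d$ and fix a partition into bags of size $k$.
For all $t>0$,
\[
  \prob\big(\tr\SZ<\tr\Sigma-t\big)\le\exp\Big(-\frac{t^2}{40\kappa^4d}\Big).
\]
\end{lemma}

\begin{remark}\label{rem:fixed}
If $k$ is fixed and $n=\Omega(d^2\log d)$, this lemma can be skipped, since~\eqref{eq:Z} already
gives $|\tr\SZ-\tr\Sigma|\le dk\delta=O(\sqrt{d/\log d})$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:trace}}

Let $\tau:=\tr\Sigma$. Applying~\eqref{eq:moments} to the coordinate vectors $e_j$ gives
$\tau\le\kappa^2d$ and $\E\norm{x}^4\le d\sum_j\E(e_j^\sT x)^4\le2\kappa^4d^2$.
For $0\le a\le1/(8\kappa^2)$, put $a':=a-8\kappa^2a^2\in[0,a]$. For every fixed $v\in\R^d$,
\begin{align}
  \E\, e^{-a\norm{v+x}^2}
  &\le e^{-a\norm{v}^2}\big(\E\, e^{-4av^\sT x}\big)^{1/2}\big(\E\, e^{-2a\norm{x}^2}\big)^{1/2}
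  \notag\\
  &\le\exp\big(-a'\norm{v}^2-a\tau+2\kappa^4d^2a^2\big). \label{eq:step}
\end{align}
The first line is Cauchy--Schwarz. The second uses~\eqref{eq:mgf}, and the bound
$\E\, e^{-U}\le1-\E U+\frac12\E U^2\le\exp(-\E U+\frac12\E U^2)$ for $U=2a\norm{x}^2\ge0$.

We claim that, for all such $a$ and all $0\le j\le k$,
\[
  \E\, e^{-a\norm{x_1+\dots+x_j}^2}\le\exp\big(j(-a\tau+10\kappa^4nd\,a^2)\big).
\]
This is trivial for $j=0$. To pass from $j$ to $j+1$, apply~\eqref{eq:step} to $x_{j+1}$
conditionally on $v=x_1+\dots+x_j$, and then apply the claim for $j$ at $a'\le a$.
The resulting exponent is at most
\[
  j(-a\tau+10\kappa^4nd\,a^2)-a\tau+(8j\kappa^2\tau+2\kappa^4d^2)a^2,
\]
and $8j\kappa^2\tau+2\kappa^4d^2\le10\kappa^4nd$ because $j,d\le n$. This proves the claim.

Now $n\tr\SZ=\sum_\ell\norm{\sum_{i\in B_\ell}x_i}^2$ is a sum of $n/k$ independent terms.
Markov's inequality and the claim for $j=k$ give
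\[
  \prob(\tr\SZ<\tau-t)\le e^{na(\tau-t)}\,\E\, e^{-na\tr\SZ}
  \le\exp\big(-nat+10\kappa^4d\,(na)^2\big).
\]
We may assume $t\le\tau$, as the event is otherwise empty. Then $a=t/(20\kappa^4nd)$ is at most
$1/(8\kappa^2)$, and this choice proves the lemma. \qed

\subsection{Proofs of the textbook facts}
\label{app:standard}

\begin{proof}[Proof of~\eqref{eq:moments} and~\eqref{eq:mgf}]
By scaling, it suffices to treat a centered scalar $\xi$ with $\E\, e^{\xi^2}\le2$.
Then $1+\E\xi^2+\frac12\E\xi^4\le2$, which gives~\eqref{eq:moments}. The inequalities
$e^u\le1+u+\frac12u^2e^{|u|}$, $|t\xi|\le\frac12(t^2+\xi^2)$ and $\xi^2\le e^{\xi^2/2}$ give
$\E\, e^{t\xi}\le1+t^2e^{t^2/2}$. This is at most $e^{t^2}$, since $t^2\le2\sinh(t^2/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\Delta$ be the matrix inside the norm. Fix a unit vector $v$, and let
$Y:=(v^\sT w_1)^2/(8\kappa^2)$. With an independent standard Gaussian $g$,
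\eqref{eq:mgf} gives
$\E\, e^Y=\E\, e^{g\,v^\sT w_1/(2\kappa)}\le\E\, e^{g^2/4}=\sqrt2$.
Expanding the exponential, for $|s|\le1$ we get
$\E\, e^{sY}\le1+s\E Y+s^2(\E\, e^Y-1)\le e^{s\E Y+s^2}$.
By independence and Markov's inequality, for $0<s\le1$,
\[
  \prob\Big(\frac{|v^\sT\Delta v|}{8\kappa^2}>s+\frac{4d}{Ns}\Big)\le2e^{-4d}.
\]
For $s=\min(1,\sqrt{d/N})$, the threshold is at most $5\max(\sqrt{d/N},d/N)$.
The unit sphere has a $\frac14$-net $\mathcal N$ of size at most $9^d$, and every symmetric
$\Delta$ satisfies $\opnorm{\Delta}\le2\max_{v\in\mathcal N}|v^\sT\Delta v|$
\citep[Lemmas~5.2 and~5.4]{vershynin2012}. A union bound concludes the proof, since
$2\cdot9^de^{-4d}\le e^{-d}$.
\end{proof}

\begin{remark}[Averaging over the bags]
Theorem~\ref{thm:LB} also holds for $\E[R\mid X]$, where a random partition is averaged out.
The right side of~\eqref{eq:key} is convex in $\SZ$, so $\E[R\mid X]$ is at least its value at
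$\E[\SZ\mid X]$. The proofs of~\eqref{eq:Z} and Lemma~\ref{lem:trace} use the law of $\SZ$ only
through upper bounds on exponential moments of linear functions of $\SZ$. By Jensen's inequality,
$\E[\SZ\mid X]$ obeys the same bounds.
\end{remark}

\end{document}
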